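# Minimal Voronoi covers in the plane are NP-hard to approximate within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Voronoi cover of a planar polygonal tessellation is a set of points whose Voronoi diagram contains all edges of the tessellation. Heath and Kasif proved that finding a smallest cover is NP-hard. We show that, for every fixed $\varepsilon>0$, it is NP-hard to distinguish tessellations with $n$ edges that have a cover of at most $2n$ points from those that need more than $n^{2-\varepsilon}$ points. The minimum size is therefore NP-hard to approximate within a factor of $n^{1-\varepsilon}$. This holds even if the regions are pairwise disjoint triangles and their common exterior, so it also applies to teaching a two-class planar concept exactly to the nearest neighbor algorithm. Coordinates are rational numbers written in binary, and the proof uses their exponential precision.

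## 1. Introduction

A nearest neighbor classifier divides the plane along edges of the Voronoi diagram of its stored examples. In the helpful teacher model of Salzberg, Delcher, Heath and Kasif [9], a teacher who knows the target concept places the examples freely and tries to use as few as possible. If the concept is polygonal and no error is allowed, the teacher needs a smallest Voronoi cover of a tessellation.

Heath and Kasif [7] proved this problem NP-hard by a reduction from Planar 3-SAT. An unsatisfied clause costs one extra point in their construction, which leaves room for very good approximations. Later work gave upper bounds. Aloupis et al. [1] construct covers by placing pairs of points along the edges, and Bishop [3, Corollary 1.6] proved that $O(n^{2.5})$ points always suffice. Rohrer and Weber [8] proved NP-completeness for a related problem in which the examples must be selected from a given set. For Voronoi covers, we know of no earlier result that excludes even a polynomial-time approximation scheme.

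We prove that, for every fixed $\varepsilon>0$, it is NP-hard to tell whether $2n$ points suffice or more than $n^{2-\varepsilon}$ are necessary (Theorem 5.2). Here $n$ is the number of edges, and coordinates are given in binary. Our tessellations consist of disjoint triangles. Such a tessellation always needs at least $n/3$ points, so a superlinear ratio between the two cases would require examples that need superquadratically many points. We know of no such examples.

The proof must control covers that are far larger than optimal, so it cannot count points in individual gadgets. Instead it follows disks that contain no point of the cover. An empty disk forces other disks to be empty, however many points are used. We arrange for their radii to obey a system of monotone inequalities whose solvability is NP-hard to decide.

Several ingredients have precedents. Constraints are passed by reflection in edges, as in [7, 9]. Many long parallel edges multiply the cost of a point, as in the quadratic lower bounds for nonobtuse triangulation [2, 3]. The monotone system was suggested by the NP-hardness of finding least fixed points of monotone maps, due to Etessami et al. [5]. Chatterjee et al. [4] reduce Partition to linear *equations* with min and max operators and nonnegative coefficients. We need one-sided inequalities with a planar dependency graph, and we give a separate reduction.

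## 2. Problem definition

A finite set $P$ is a *Voronoi cover* of a tessellation $T$ if every edge of $T$ lies in the union of the Voronoi edges of $P$. We call the points of $P$ *sites*. They may have arbitrary real coordinates, while the vertices of $T$ are rational.

We identify a family of pairwise disjoint closed triangles with the tessellation formed by these triangles and their exterior. A set of examples can be labelled to teach the union of the triangles exactly if and only if it is a Voronoi cover.

The next lemma is the source of all our lower bounds.

**Lemma 2.1.** *Let $P$ be a Voronoi cover of a family containing the triangle $K$.*

(a) *Every point of $K$ has a nearest site in the interior of $K$. In particular, $K$ contains a site.*

(b) *If $z$ is the unique nearest member of $P\cap K$ along a nondegenerate segment of a side of $K$, then the reflection of $z$ in that side is a site.*

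**Proof.** An open Voronoi cell is connected and misses $\partial K$, so it lies inside or outside $K$. The closures of the cells inside $K$ cover $K$, which gives (a). In (b), a shorter segment lies on a single Voronoi edge. The two sites defining this edge are mirror images, and the one whose cell is inside $K$ is $z$. ∎

For upper bounds, let $S_K$ be a nonempty finite subset of the interior of $K$. Let $S_K^*$ consist of $S_K$ and its reflections in the three side lines. Let $Z_K$ be the union, over $x\in K$, of the closed disks with center $x$ and radius $\operatorname{dist}(x,S_K)$.

**Lemma 2.2.** *If $S_J^*\cap Z_K=\emptyset$ for all distinct triangles $J,K$ of a family, then $\bigcup_K S_K^*$ is a Voronoi cover of the family.*

**Proof.** Let $x$ lie on a side of $K$, and let $z\in S_K$ be nearest to $x$. Reflecting a point of $S_K$ in a side line does not bring it closer to $x$. By hypothesis, the points of the other sets $S_J^*$ are farther from $x$ than $z$ is. Thus $z$ and its reflection in the side through $x$ are two distinct nearest sites of $x$. ∎

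We compute $Z_K$ with the following fact, which holds because $|y-x|^2-|z-x|^2$ is an affine function of $x$.

**Observation 2.3.** *If $x$ is in the convex hull of $x_1,\dots,x_t$, then the closed disk centered at $x$ with $z$ on its boundary lies in the union of the closed disks centered at the $x_i$ with $z$ on their boundaries.*

## 3. Monotone planar networks

We reduce from Partition, which is NP-complete [6]. Given positive integers $a_1,\dots,a_\ell$, it asks whether some signed sum $\pm a_1\pm\dots\pm a_\ell$ is zero. We call a positive quantity *moderate* if it and its reciprocal are at most $2^{\mathrm{poly}}$, for a fixed polynomial in the length of this instance.

A *network* is a plane directed graph with the following nodes.

- There is one *source*. It lies on the outer face and has one outgoing arc and no incoming arc.
- A *fork* has one incoming and two outgoing arcs.
- A *max*, *min* or *sum* node has two incoming arcs and one outgoing arc.

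One arc into each sum node is designated *light*. All other arcs are *heavy*.

Each node $v$ has a real variable $x_v$, which is fixed to $0$ at the source. An arc $e$ leaving $u$ has a rational *gain* $g_e>0$ and a rational *offset* $o_e$, and it delivers the value $y_e=g_ex_u+o_e$. A fork, max, min or sum node $v$, with incoming arcs $e$ and possibly $f$, imposes respectively
$$x_v\ge y_e,\qquad x_v\ge\max(y_e,y_f),\qquad x_v\ge\min(y_e,y_f),\qquad x_v\ge y_e+y_f .$$
A *$\delta$-solution* satisfies these inequalities with $\delta$ added to every right side. We allow $\delta<0$.

The network is *grounded* if its nodes can be listed, starting with the source, so that each max node follows at least one of its predecessors and every other node follows all of its predecessors.

Our network is made of two modules. Let $b_1,\dots,b_\ell$ be positive with $b_j>\sum_{i>j}b_i$ for all $j$, and let $L\ge\sum_j b_j$. The *module* for $b$ consists of the inequalities
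$$w_i\ge \tfrac13u_i+\tfrac23\max(w_{i+1},\,u_i-L), \tag{1}$$
$$u_{i+1}\ge\max(w_i,v_i)-b_{i+1}/2^{i+2}, \tag{2}$$
$$v_{i+1}\ge\min\big(\tfrac12(u_i+v_i),\,v_i\big)+b_{i+1}/2^{i+2} \tag{3}$$
for $0\le i<\ell$, together with
$$w_\ell\ge\max(u_\ell,v_\ell). \tag{4}$$

**Lemma 3.1.** *Every solution of the module has $w_0\ge(u_0+v_0)/2$. For given $u_0,v_0$, a solution with equality exists if and only if $u_0-v_0$ is a signed sum of $b_1,\dots,b_\ell$.*

**Proof.** Put $m_i=(u_i+v_i)/2$, $h_i=w_i-m_i$ and $d_i=2^i(u_i-v_i)$. Let $t_i\ge0$ be the total slack in (2) and (3). Since $\max(w_i,v_i)\ge\max(m_i,v_i)+\min(h_i,0)$, adding (2) and (3) gives
$$2m_{i+1}\ge m_i+v_i+\min(h_i,0)+t_i .$$
By (1), $3w_i\ge u_i+2m_{i+1}+2h_{i+1}$. Hence
$$3h_i-\min(h_i,0)\ge 2h_{i+1}+t_i .$$
By (4), $h_\ell\ge|u_\ell-v_\ell|/2$. Downward induction gives $h_i\ge0$ for all $i$.

If $h_0=0$, then all $h_i$ and $t_i$ vanish. It follows that $d_{i+1}=|d_i|-b_{i+1}$ and $d_\ell=0$, so $d_0$ is a signed sum.

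Conversely, let $d_0$ be a signed sum. Set $w_i=m_i$ and take equality in (2) and (3). Again $d_{i+1}=|d_i|-b_{i+1}$. Each $b_j$ exceeds the sum of its successors, so by induction $d_i$ is a signed sum of $b_{i+1},\dots,b_\ell$. Thus $d_\ell=0$, and (4) holds. Also $m_{i+1}=(m_i+v_i)/2$, so $u_i-w_{i+1}=\frac34(u_i-v_i)\le L$, and (1) holds with equality. ∎

**Lemma 3.2.** *From a Partition instance one can compute in polynomial time a moderate $\delta_0$ and a grounded network whose heavy arcs have gain at least $54$, with the following properties. For a yes-instance there is a $\delta_0$-solution whose entries are bounded in absolute value by a moderate number. For a no-instance there is no $(-\delta_0)$-solution.*

**Proof.** Put $\alpha=\sum a_j$, $b_j=2^{\ell-j+1}\alpha$, $b'_j=b_j+a_j$ and $L=\sum b'_j$. Take the module for $b$ and, with primed variables, the module for $b'$. Add the inequalities
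$$z\ge0+\max(0,w_0'),\qquad u_0\ge\tfrac32z,\quad v_0\ge\tfrac12z,\qquad u'_0\ge\tfrac32w_0,\quad v'_0\ge\tfrac12w_0, \tag{5}$$
where the source supplies both zeros.

By Lemma 3.1, any solution has
$$z\ge w_0'\ge\tfrac12(u_0'+v_0')\ge w_0\ge\tfrac12(u_0+v_0)\ge z .$$
Equality holds throughout, so $u_0-v_0=u_0'-v_0'=z$. By the same lemma, the system is solvable exactly when some $z\ge0$ is a signed sum of both $b$ and $b'$.

Distinct sign vectors give sums of $b$ that differ by at least $4\alpha$, and replacing $b$ by $b'$ changes a sum by at most $\alpha$. A common value therefore uses the same signs for $b$ and $b'$, and these signs solve Partition. Conversely, a solution of Partition gives a common value, which is nonnegative after reversing all signs if necessary. The resulting solution of the system has moderately bounded entries.

*Planarity.* The right sides of (1), (3) and the first inequality of (5) each use one argument twice. Each is computed by a triangle consisting of a fork and two binary nodes. Such a triangle has three external arcs and can be drawn in place of a single node of degree three. By monotonicity, the intermediate variables do not affect solvability.

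For each $i<\ell$ draw a hexagon with corners, in cyclic order,
$$\text{fork for }u_i,\quad (1),\quad \text{fork for }w_i,\quad (2),\quad \text{fork for }v_i,\quad (3).$$
The remaining arc of each of the three forks is drawn outside the hexagon. The remaining arcs of (1), (2) and (3) are drawn inside, and they join the three forks of hexagon $i+1$. We nest that hexagon inside hexagon $i$, reflecting it if needed to match the cyclic order of the three arcs. The max node (4) lies innermost.

A fork feeding $u_0$ and $v_0$ turns a module into a plane graph with one input and one output, both on its outer face. The inequalities (5) join the two modules and the triangle for $z$ in a ring, with the source outside.

*Order and gains.* List the source and the triangle for $z$, and then each module from the outside inward. This can be done so that the only backward arcs carry $w_{i+1}$ into (1), in either module, and $w_0'$ into (5). Each of these arcs enters a max node that also has an earlier predecessor. Thus the network is grounded.

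Each of these max nodes feeds a sum node, and we declare that arc light. In the other sum nodes either incoming arc may be declared light. The heavy arcs now form an acyclic graph, and all gains are at least $1/3$. Take a topological order of this graph and multiply the variable of the $t$-th node by $162^t$. All heavy gains become at least $54$.

*Margins.* Fix one argument at each min node. For a no-instance, each of the resulting linear systems is infeasible. By Farkas' lemma and Cramer's rule, each has an infeasibility certificate of polynomial bit length. Hence we can compute a moderate $\delta_0$ such that a no-instance has no $(-3\delta_0)$-solution. Now lower every offset by $\delta_0$. Each right side falls by $\delta_0$ or $2\delta_0$, and both claims follow. ∎

## 4. Construction

In this section we turn the network into disjoint triangles together with a half-plane, called the *ground*. Roughly, the triangles will have a cover that avoids the ground exactly when the network is solvable.

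We first build an idealized figure, in which most triangles are segments. Each piece of the figure lies inside the ground or the disks of other pieces, apart from one or two tips. If those are empty, the sites of the piece are pushed to its tips, and so its own disk is empty too. The small displacements of the sites near the tips represent the variables.

### 4.1. Pieces and frames

A *piece* has a center $c$, a radius $r$, and one or two *tips* $p=c+r\xi_p$, where $\xi_p$ is a unit vector. There are three kinds.

- A *needle* is the segment from $c$ to its single tip. It also has a real parameter $\beta$, its *bias*, which is zero unless stated otherwise.
- A *bar* is a segment with midpoint $c$ whose ends are its two tips.
- A *wedge* is a triangle with a right angle at $c$ whose other two vertices are its tips.

The *disk* $D_J$ of a piece $J$ is the closed disk with center $c$ and radius $r$. The *arm* of a tip is the whole needle, or the closed half of the bar or wedge nearer to that tip.

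For a needle or bar, the *zone* is $D_J$ and the *marks* are the tips. For a wedge, the zone is $D_J\cup D'_J$, where $D'_J$ is the closed disk with the hypotenuse as diameter, and the marks are the four points $c\pm r\xi_1$, $c\pm r\xi_2$. The ground is a closed half-plane. It serves as its own disk and zone, and it has no marks.

A *frame* consists of the ground and finitely many pieces, with one or two *drivers* assigned to every tip. A driver is another piece or the ground. For a tip $q$ with driver $J$, let $\nu$ denote the outer unit normal of $D_J$ at $q$. We require the following.

**(F1)** The tip $q$ lies on $\partial D_J$, and the rest of its arm lies in the interior of $D_J$. In particular, $\langle\xi_q,\nu\rangle>0$.

**(F2)** A mark of a piece lies in the zone of another piece, or in the ground, only if it is a tip driven by that piece or by the ground. No two pieces drive each other.

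**(F3)** Tips of bars and wedges are driven by needles. If $q$ is a tip of a wedge, then $\nu$ has positive inner product with the outer normal of the hypotenuse. If $J$ is a wedge with tip directions $\xi_1,\xi_2$, then $\langle\xi_1,\nu\rangle<0$ and $\langle\xi_2,\nu\rangle<0$, which implies $q\notin D_J'$.

**(F4)** The pieces can be listed after the ground so that every tip has a driver earlier than its own piece.

By (F2), different pieces have no common mark.

**Lemma 4.1.** *The pieces of a frame are pairwise disjoint.*

**Proof.** By Observation 2.3, if $x$ lies in a piece, then the closed disk centered at $x$ through the nearest tip lies in the zone of that piece. Suppose $x\in J\cap K$, where $K$ drives no tip of $J$. The tips of $J$ are outside the zone of $K$, so $x$ is strictly nearer to the tips of $K$ than to those of $J$. But no tip of $K$ is interior to the zone of $J$, which gives the opposite weak inequality. ∎

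Assign a real *signal* $s_p$ to each tip $p$. The signals determine a *shift* $\sigma_J$ and a *growth* $\rho_J$ for each disk. At a tip $q$ driven by $J$, the *advance* is $A_J(q)=\rho_J+\langle\sigma_J,\nu\rangle$.

| $J$ | $\sigma_J$ | $\rho_J$ | $A_J(q)$ |
|---|---|---|---|
| ground | $0$ | $0$ | $0$ |
| needle | $\beta\xi$ | $s-\beta$ | $s-\beta(1-\langle\xi,\nu\rangle)$ |
| bar | $\frac12(s_1\xi_1+s_2\xi_2)$ | $\frac12(s_1+s_2)$ | $\sum_{i}\frac12(1+\langle\xi_i,\nu\rangle)s_i$ |
| wedge | $0$ | $\min(s_1,s_2)$ | $\min(s_1,s_2)$ |

A *$\delta$-solution of the frame* is a choice of signals such that, for every tip $q$ and each of its drivers $J$,
$$\langle\xi_q,\nu\rangle\,s_q\ \ge\ A_J(q)+\delta. \tag{6}$$

Each node of the network becomes a gadget with one *port* per incident arc. A port consists of three objects:

- a *contact point*;
- a *lead*, which is a curve that starts at distance $1$ from the contact point and along which this distance strictly increases;
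- a *rail*, which is one of the two curves parallel to the lead at distance $1$.

The closed $1$-neighborhood of the lead is the *band* of the port.

Connectors will consist of unit needles with centers on the lead and tips close to the rail. At an output port, the needle centered at the start of the lead has its tip at the contact point and is driven by the gadget. At an input port, the needle centered there drives the tip of the gadget at the contact point. To obtain (F2), we will check that each rail misses the zones of the gadget and the other bands, and that marks and contact points meet other zones and bands only as intended.

### 4.2. Source, fork, max and sum gadgets

The *hub* is the disk of radius $1.5$ about the origin. The port NE has contact point $(1.5,0)$. Its lead is the quarter circle with center $(10.7,0.6)$ from $(0.7,0.6)$ to $(10.7,10.6)$. Its rail is the concentric quarter circle of radius $9$. The ports NW, SE and SW are its mirror images in the coordinate axes.

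The start of each lead is interior to the hub and at distance less than $1$ from the origin. So (F1) will hold whether a port is used for input or output, with $\langle\xi_q,\nu\rangle=0.8$.

The rails satisfy $|x|\ge1.7$ and hence miss the hub. Each rail lies in the same open quadrant as its lead. Its points are therefore strictly farther from the three mirror images of that lead than from the lead itself, so it misses the other three bands. Each contact point misses the two bands on the opposite side of the $y$-axis.

We also need to separate the two eastern contact points. Let NE$_\psi$ be NE translated by $\Delta=1.5(\cos\psi-1,\sin\psi)$. Its contact point is $1.5(\cos\psi,\sin\psi)$. The squared distances from the contact point of each of SE and NE$_\psi$ to the start of the other's lead are
$$|(\mp0.8,\,0.6)+\Delta|^2=1+1.8\psi+O(\psi^2).$$
At $\psi=0$ these distances have positive derivative along the entire leads. Hence there is a constant $\psi_0\in(0,1)$ such that, for $0<\psi\le\psi_0$, each of the two contact points misses the other's band. We take $\psi_0$ so small that the strict conditions of the last two paragraphs persist with margins independent of $\psi$, and that $\langle\xi_q,\nu\rangle>1/3$.

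| gadget | main object | inputs | outputs |
|---|---|---|---|
| source | ground $\{x\ge-1.5\}$ | none | NW |
| fork | needle from $(0,0)$ to $(-1.5,0)$ | NW | SE, NE$_\psi$ |
| max | the same needle | NW, SW | SE |
| sum | bar with tips $(\pm1.5,0)$ | NW (light), SE (heavy) | NE$_\psi$ |

In the fork and max gadgets, the advance at an output is the signal of the needle. In the max gadget, the tip of this needle has two drivers. In the sum gadget, the advance at the output is
$$\tfrac12(1+\cos\psi)\,s_{\rm east}+\tfrac12(1-\cos\psi)\,s_{\rm west}. \tag{7}$$
Thus the light input can be given an arbitrarily small weight. We need this because our connectors can only amplify.

### 4.3. Min gadget

The main piece is the wedge with center $(0,0)$ and tips $(\pm1.1,-1.1)$. Its marks are the four points $(\pm1.1,\pm1.1)$.

Its right tip is driven by a unit *helper* needle with center $(0.5,-0.3)$ and tip $(1.3,-0.9)$. The latter point is the contact point of the right input port. The lead of this port runs to the right from $(1.3,0.1)$, and its rail lies on $y=1.1$. The left helper and left input port are the mirror images of these.

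The output lead runs upward from $(0,1.5)$, with rail on $x=1$. Its contact point is the point with $x>0$ where the unit circle about $(0,1.5)$ meets the circle $x^2+y^2=2.42$ of the wedge. This point has $y=3.67/3\in(1.1,1.5)$. All three leads are straight and have length $10$.

We check (F1) and (F3) at the three kinds of contact.

- The right helper disk has $(1.1,-1.1)$ on its boundary, with $\nu=(0.6,-0.8)$. The other two vertices of the arm, $(0,0)$ and $(0,-1.1)$, are at squared distances $0.34$ and $0.89$ from its center. Here $\langle\xi_q,\nu\rangle=1.4/\sqrt2$.
- The center of a helper is at squared distance $0.8$ from the start of its input lead. Here $\langle\xi_q,\nu\rangle=0.6$.
- The start of the output lead has squared norm $2.25<2.42$, and the output contact point lies on the open arc between the two upper marks. Here $\langle\xi_q,\nu\rangle=1.17/(2\sqrt{2.42})>1/3$.

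For (F2) we go through the zones and bands.

- The disk of the wedge has squared radius $2.42$. The helper tips have squared norm $2.5$, and all rail points have squared norm at least $2.9$.
- The disk on the hypotenuse lies in $\{|x|\le1.1,\ y\le0\}$. It misses the helper tips, the rails and the output contact point.
- The right helper disk lies in $\{x\ge-0.5,\ y\le0.7\}$. Among all marks, contact points and rails, it meets only its own tip and the tip it drives.
- The right input band lies in $\{x\ge0.3,\ -0.9\le y\le1.1\}$. Apart from its own rail and contact point, this leaves only the mark $(1.1,1.1)$, whose squared distance from the lead is $1.04$.
- The output band lies in $\{|x|\le1\}$. The marks of the gadget and the input rails have $|x|\ge1.1$.

The left side is symmetric. The advance at the output is the minimum of the two signals of the wedge.

### 4.4. Connector gadget

Consider an arc $e$. A signal travelling along $e$ passes at most three contacts inside the gadgets at its two ends. Let $\mu_e$ be the product of the numbers $1/\langle\xi_q,\nu\rangle$ at these contacts, multiplied by the appropriate weight from (7) if $e$ enters a sum node. Then $\mu_e<27$, and $\mu_e<27\psi$ if $e$ is light.

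Choose a moderate $\psi\le\psi_0$, with $\tan(\psi/2)$ rational, such that $\psi\le g_e/54$ for all light arcs. Then every arc satisfies
$$G_e:=g_e/\mu_e\ge2 .$$
The connector for $e$ must multiply a signal by $G_e$ and add a prescribed constant.

*Layout.* A connected plane graph of maximum degree at most four has an orthogonal grid drawing of polynomial size with the same embedding, computable in polynomial time [10]. Draw the network in this way, and prolong the arc of the source so that the source lies far to the right of everything else. Magnify the drawing. Replace each node by its gadget, reflected if necessary to match the cyclic order of its arcs.

Join the leads along the drawn arcs, using axis-parallel segments and quarter circles of radius $10$. Every arc $e$ becomes a continuously differentiable curve $\Gamma_e$ of curvature at most $1/10$, which begins with an output lead and ends with a reversed input lead. With polynomial magnification we can ensure the following.

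- The gadgets, including the ground, are far apart.
- Points on different curves are more than $3$ apart, unless both are on leads of one gadget.
- A curve stays more than $3$ from the zones of a gadget, except on a lead of that gadget.
- Points that are more than $5$ apart along a curve are more than $2$ apart in the plane.
- Away from its leads, $\Gamma_e$ has a straight stretch of length at least $100\log_2 G_e$.

*Needles.* Choose points $c_0,\dots,c_t$ in order along $\Gamma_e$, including both ends, at arc-length spacing less than $1$. Put $d_i=|c_i-c_{i-1}|$. Needle $i$ has center $c_i$ and radius $1$. The tip $p_0$ is the contact point of the output port. For $i\ge1$, the tip $p_i$ is a point at distance $1$ from both $c_{i-1}$ and $c_i$, and it is driven by needle $i-1$. Along a lead we take $p_i$ on the side of the rail. Condition (F1) is clear.

Parametrize $\Gamma_e$ by arc length. Within arc length $5$ of $c_i$, the function $|\Gamma_e-p_i|^2$ has second derivative at least $2-2\cdot6/10>0$ on each segment or arc, so it is strictly convex. It equals $1$ at $c_{i-1}$ and $c_i$. Together with the layout conditions, this shows that $p_i$ is more than $1$ from every other $c_j$. For the contact points, the corresponding statement is part of the definition of a lead.

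As the steps shrink, the tips along a lead approach its rail uniformly. So (F2) holds once the steps along the leads are below an absolute constant. Condition (F4) follows from groundedness: for each node in turn, list its helpers, its main piece, and the needles of its outgoing connectors. We have built a frame.

*Gain and offset.* At $p_i$ we have $\langle\xi_{p_i},\nu\rangle=1-d_i^2/2$. We therefore want
$$\prod_{i=1}^t(1-d_i^2/2)^{-1}=G_e. \tag{8}$$
Divide the straight stretch into unit intervals and reserve one of them. Subdivide the rest of $\Gamma_e$ at rational points, including the ends of these intervals, with steps below the constant above and below $1/(5\operatorname{length}\Gamma_e)$. Polynomially many points suffice. The product $\Pi$ of the factors of these steps is at most $\exp(\sum d_i^2)<5/4$. Hence $G_e/\Pi>64/49$.

While $G_e/\Pi\ge2$, replace the steps in one more unreserved unit interval by two steps of length $1/2$. This multiplies $\Pi$ by a number between $1.04$ and $64/49$. Before the intervals run out we reach $G_e/\Pi\in[64/49,2)$.

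Now divide the reserved interval into steps $d$ and $1-d$. Their joint factor equals $64/49$ at $d=1/2$ and tends to $2$ as $d\to0$. So some $d\in(0,1/2]$, a root of a quartic, gives (8).

Finally, the bias of needle $0$ enters its advance at $p_1$ with a nonzero coefficient, since $p_1\ne p_0$. We choose this bias to produce the offset $o_e$. Chaining the inequalities (6) along $e=(u,v)$ with $\delta=0$ now yields exactly the lower bound $g_ex_u+o_e$ for the signal at the input tip of the main piece of $v$. Here $x_u$ is the advance at the output of gadget $u$, and at a sum node the signal is taken with its weight from (7).

**Lemma 4.2.** *The frame and a moderate $\delta$ can be computed in polynomial time so that the following holds. For a yes-instance the frame has a $\delta$-solution with moderately bounded signals. For a no-instance it has no $(-\delta)$-solution.*

**Proof.** Adding $\pm\delta$ to each inequality along an arc changes the chained bound by at most a moderate multiple of $\delta$. Choose $\delta$ so that this change is at most $\delta_0/2$ for every arc. The output advances in a $(-\delta)$-solution of the frame then form a $(-\delta_0)$-solution of the network. By Lemma 3.2, this settles no-instances.

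Conversely, let $x$ be a $\delta_0$-solution of the network. Along each arc $(u,v)$, define the signals successively by equality in (6), using $x_u$ in place of the advance at the first contact. At the tip of a max gadget, take the larger of the two values. The output advance of each gadget $v$ is then at most $x_v$. So (6) also holds at the first contacts. ∎

All coordinates and biases are algebraic numbers of bounded degree with descriptions of polynomial length. Each strict inequality in (F1)–(F3) and Lemma 4.1 involves boundedly many of them. By standard root separation bounds, each holds with a moderate margin.

### 4.5. From pieces to triangles

Let $B$ be a moderate integer that exceeds the bound on the absolute values of the signals in Lemma 4.2 by at least $1$. Let $\tau>0$ be a small rational number. In this subsection, the constants in $O(\cdot)$ are moderate and independent of $\tau$. We choose $\tau$ last, and a moderate value is small enough.

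Replace each piece by a triangle as follows.

- A needle becomes the triangle with apex $c+\tau\beta\xi_p$ and a base of length $\tau^2$, perpendicular to $\xi_p$ and centered at $p+\tau B\xi_p$.
- A bar becomes the triangle with vertices $p_i+\tau B\xi_i$, $i=1,2$, and a third vertex at distance $\tau^2$ from $c$ in the perpendicular direction.
- A wedge becomes the triangle with vertices $c$ and $p_i+\tau B\xi_i$, $i=1,2$.

Round the vertices to rational points with error at most $\tau^5$. This turns each side by $O(\tau^3)$ and is absorbed in the error terms below. Each triangle is within $O(\tau)$ of its piece, so the triangles are disjoint by Lemma 4.1.

Translate the figure so that the ground is $\{x\ge0\}$. Let $\Omega$ be a rational disk of moderate radius, centered on the $y$-axis, that contains the $1$-neighborhoods of the zones of all pieces.

We use one expansion repeatedly. Suppose that $q=c+r\nu$ and $z=q+O(\tau)$. Consider a disk with center $c+\tau\sigma+O(\tau^2)$ and radius $r+\tau\rho+O(\tau^2)$, where $\sigma,\rho=O(1)$. The signed distance of $z$ from this disk is
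$$\langle z-q,\nu\rangle-\tau\big(\rho+\langle\sigma,\nu\rangle\big)+O(\tau^2). \tag{9}$$

**Lemma 4.3.** *For a yes-instance there are sets $S_K$ of at most two points each that satisfy the hypothesis of Lemma 2.2. Moreover, $Z_K\subset\Omega$ and $S_K^*\subset\Omega\cap\{x<0\}$.*

**Proof.** Take a $\delta$-solution of the frame. For each tip $q$, place a site in the interior of its triangle at $q+\tau s_q\xi_q+O(\tau^2)$.

We first locate the reflections of this site. Reflection in the base of a needle or the hypotenuse of a wedge moves it by $O(\tau)$, in a direction whose inner product with $\nu$ is positive by (F1) and (F3). Reflection in the far leg of a wedge puts it within $O(\tau)$ of the mark $c-r\xi_q$. Every other reflection moves it by $O(\tau^2)$. Thus every point of $S_K^*$ is within $O(\tau)$ of a mark of $K$. By (6), the points $z$ near a tip $q$ with driver $J$ satisfy
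$$\langle z-q,\nu\rangle\ge\tau\big(A_J(q)+\delta\big)-O(\tau^2). \tag{10}$$

Next we describe $Z_J$. If the triangle has two sites, cut it along their bisector. By Observation 2.3, it suffices to consider the disks centered at the vertices of the resulting parts. The vertices near the tips give disks of radius $O(\tau)$. The other disks are as follows, in the notation of (9).

- For a needle, the apex gives a disk with $(\sigma,\rho)=(\sigma_J,\rho_J)$.
- For a bar, both ends of the cut give disks with $(\sigma,\rho)=(\sigma_J,\rho_J)$. The third vertex gives $(0,\min(s_1,s_2))$.
- For a wedge with $s_1\le s_2$, say, the right-angled vertex gives $(0,s_1)$. The end of the cut near that vertex gives $((s_2-s_1)\xi_2,\,s_1)$. The other end gives a disk within $O(\tau)$ of $D_J'$.

In particular, $Z_J$ lies within $O(\tau)$ of the zone of $J$. At a tip $q$ driven by $J$, every listed pair satisfies $\rho+\langle\sigma,\nu\rangle\le A_J(q)$. For a bar this holds because $A_J(q)$ is a convex combination of $s_1$ and $s_2$. For a wedge it holds because $\langle\xi_2,\nu\rangle<0$.

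Now let $z\in S_K^*$ be near the mark $q$, and let $J\ne K$. If $J$ does not drive $q$, then $z\notin Z_J$ by (F2). If it does, then (9) and (10) place $z$ outside the disks given by the listed pairs. It also misses the remaining disks, since $q$ is not a tip of $J$ and, for a wedge, $q\notin D'_J$. In the same way, (F2) and (10) place $z$ outside the ground. ∎

The converse makes no assumption on the size of the cover.

**Lemma 4.4.** *For a no-instance, every Voronoi cover of the triangles has a site in $\Omega\cap\{x>\tau^2\}$.*

**Proof.** Suppose that a cover $P$ has no such site. We will read off a $(-\delta)$-solution of the frame.

Cut the triangle of each bar and wedge along the median from the vertex near $c$, so that each tip has its own closed half. The tip of a needle gets the whole triangle. Let $P_p$ be the set of sites in the part belonging to $p$. For a wedge, keep only those sites whose reflection in the leg at $p$ is also a site. Define
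$$s_p=\min\Big(M,\ \min_{z\in P_p}\langle z-p,\xi_p\rangle/\tau\Big),$$
where an empty minimum is $+\infty$ and $M=3(B+1+2\max|\beta|)$.

By Lemma 2.1(a), every needle has signal at most $B+1$. So if $s_q=M$, then $q$ belongs to a bar or wedge and is driven by a needle. Since always $\langle\xi_q,\nu\rangle>1/3$, inequality (6) then holds at $q$ with margin $0$.

*Step 1. If the signals of a piece $J$ are $O(1)$, then some open disk with center $c+\tau\sigma_J$ and radius $r+\tau\rho_J-O(\tau^2)$ contains no site.*

The point $c+\tau\sigma_J$ is within $O(\tau^2)$ of a point $x$ of the triangle. For a wedge we take $x$ to be the vertex near $c$. We claim that some nearest site $z$ of $x$ belongs to $P_p$ for a tip $p$ of $J$.

For needles and bars this is Lemma 2.1(a). For a wedge, that lemma gives a nearest site in the half of some tip $p$. Among the nearest sites of $x$ in the triangle, let $z$ make the smallest angle at $x$ with the leg at $p$. Then $z$ lies in the same half. It is also the unique nearest site in the triangle for all points of this leg that are sufficiently close to $x$ and different from $x$. By Lemma 2.1(b), $z\in P_p$.

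From the table in Section 4.1 we now get, for each kind of piece,
$$|z-c-\tau\sigma_J|\ge\langle z-c-\tau\sigma_J,\xi_p\rangle\ge r+\tau\big(s_p-\langle\sigma_J,\xi_p\rangle\big)\ge r+\tau\rho_J .$$
Distance to $P$ is $1$-Lipschitz, so Step 1 follows.

*Step 2. If $q$ is driven by $J$, and $J$ is the ground or has signals that are $O(1)$, then*
$$\langle\xi_q,\nu\rangle s_q\ge A_J(q)-O(\tau). \tag{11}$$

We may assume that $s_q<M$, so that $s_q$ is attained by a site $z\in P_q$. This site is within $O(\tau)$ of the arm of $q$. By Step 1, or by our assumption in the case of the ground, it lies at depth at most $O(\tau)$ in $D_J$.

Depth in $D_J$ is a concave function on the arm. It vanishes at $q$, and by (F1) it has moderate positive values at the other vertices of the arm. It is therefore at least a moderate multiple of the distance from $q$. Hence $z=q+O(\tau)$.

By Step 1 and (9), or directly for the ground, every site $z'=q+O(\tau)$ satisfies
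$$\langle z'-q,\nu\rangle\ge\tau A_J(q)-O(\tau^2). \tag{12}$$
If $q$ belongs to a needle or bar, then $z=q+\tau s_q\xi_q+O(\tau^2)$, and (11) follows. If $q$ belongs to a wedge, apply (12) to $z$ and to its reflection in the leg. Their midpoint also satisfies (12), and it equals $q+\tau s_q\xi_q+O(\tau^2)$. This proves Step 2.

Now go through the pieces in the order (F4). Suppose that all earlier signals are at least $-Y$, where $Y\ge0$. For small $\tau$, (11) shows that the signals of the next piece are at least $-3(Y+2\max|\beta|+1)$. There are polynomially many pieces, so this recursion gives a moderate bound, which can be fixed before $\tau$ is chosen.

Thus all signals are $O(1)$, and (11) holds for every tip and each of its drivers. For small $\tau$ this is a $(-\delta)$-solution, contradicting Lemma 4.2. ∎

## 5. Approximating minimal Voronoi covers

It remains to make sites in the ground expensive. We place many copies of the construction at widely separated scales, next to a bundle of long thin triangles. For a yes-instance, one site in each thin triangle will serve all the copies at once. For a no-instance, each thin triangle will need a separate site at every scale.

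### 5.1. Bundle gadget

Let $N$ be the number of triangles from Section 4. Scale them and translate them vertically so that $\Omega$ becomes the unit disk about $(0,3)$. The threshold $\tau^2$ of Lemma 4.4 becomes a moderate rational number $\eta<1$. For a positive integer $k$ put
$$\lambda=\eta/100,\qquad m=kN,\qquad \theta=\lambda^{2k+2}/m .$$

The tessellation $T$ consists of the following triangles.

- For $1\le j\le k$, a *copy* of the $N$ triangles, scaled about the origin by $\lambda^{2j}$.
- For $1\le i\le m$, a *bundle triangle* with vertices $(1,i\theta)$ and $(0,i\theta\pm\theta^3)$.

Copy $j$ lies in the disk $\lambda^{2j}\Omega$. These disks are pairwise disjoint and lie above the bundle. So $T$ consists of disjoint triangles, and it has $n=6kN$ edges.

**Lemma 5.1.** *For a yes-instance, $T$ has a Voronoi cover of at most $2n$ points. For a no-instance, every Voronoi cover of $T$ has at least $n^2/(36N)$ points.*

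**Proof.** For a yes-instance, use the sets of Lemma 4.3 in every copy. In bundle triangle $i$ use the single site $(\theta^3,i\theta)$. This site and its reflections lie within $3\theta^3$ of $(0,i\theta)$. By Observation 2.3, the corresponding set $Z_K$ lies in the union of that neighborhood and the disk of radius $1-\theta^3$ about $(1,i\theta)$.

The points belonging to another bundle triangle miss the small neighborhood. They also miss the disk, since their distance from $(1,i\theta)$ is at least $\sqrt{1+\theta^2}-3\theta^3>1$. The points belonging to the copies have $x<0$ and $y\ge2\lambda^{2k}$, so they miss both sets too. Finally, the sets $Z_K$ of copy $j$ lie in $\lambda^{2j}\Omega$, which contains no point belonging to another copy or to the bundle. Lemma 2.2 gives a cover of size at most $8kN+4m=2n$.

Now let $P$ be a cover for a no-instance. We claim that every bundle triangle contains a site with abscissa in each of the $k$ disjoint intervals
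$$I_j=(\lambda^{2j+1},\lambda^{2j-1}),\qquad 1\le j\le k .$$
Suppose that this fails for triangle $i$ and interval $I_j$. Apply Lemma 2.1(a) to the midpoint of the segment $I_j\times\{i\theta\}$. It shows that the open disk with this segment as diameter contains no site.

Scale the plane by $\lambda^{-2j}$. The empty disk becomes
$$\{(x,y):\ (x-\lambda)(1/\lambda-x)>(y-y_0)^2\}$$
for some $y_0\in(0,1)$. On $\Omega\cap\{x>\eta\}$, the left side is at least $99\lambda(1/\lambda-1)>16$, while the right side is less than $16$. So this part of $\Omega$ contains no site. But $P$ is in particular a cover of copy $j$, which contradicts Lemma 4.4.

Therefore $|P|\ge mk=k^2N=n^2/(36N)$. ∎

### 5.2. Putting it all together

**Theorem 5.2.** *Fix $0<\varepsilon<1$. Given a planar polygonal tessellation with $n$ edges and rational vertices written in binary, it is NP-hard to distinguish the following two cases:*

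(i) *there is a Voronoi cover of at most $2n$ points;*

(ii) *every Voronoi cover has more than $n^{2-\varepsilon}$ points.*

*Consequently, it is NP-hard to approximate the size of a minimal Voronoi cover within a factor of $n^{1-\varepsilon}$. Both statements hold even for tessellations formed by pairwise disjoint triangles and their exterior.*

**Proof.** Given a Partition instance, construct $T$ with $k=(36N)^{\lceil1/\varepsilon\rceil}$. The number of triangles and the bit lengths of their coordinates are polynomial, and so is the running time. Since $n^\varepsilon>36N$, Lemma 5.1 gives (i) for a yes-instance and (ii) for a no-instance.

For the approximation statement, run the construction with $\varepsilon/2$ in place of $\varepsilon$. The ratio between the two cases exceeds $n^{1-\varepsilon/2}/2$, which is greater than $n^{1-\varepsilon}$ because $n^{\varepsilon/2}>36N$. ∎

## 6. Conclusion

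We have strengthened the NP-hardness theorem of Heath and Kasif to hardness of approximation within $n^{1-\varepsilon}$. Unless P = NP, a polynomial-time teacher cannot guarantee to convey a two-class planar concept to the nearest neighbor algorithm with $n^{2-\varepsilon}$ examples, even when told that $2n$ examples are enough.

The reduction uses exponentially thin triangles and exponentially separated scales. It says nothing about tessellations whose vertices lie on a grid of polynomial size, or whose angles are bounded away from zero. The approximability of those cases, and of tessellations in which every region is convex, is not settled here.
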